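# Optimal stability of synchronous states in sparse excitatory–inhibitory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how stable the synchronous state of pulse-coupled neurons can be made by choosing the wiring alone. Each neuron has $K=K_e+K_i$ excitatory and inhibitory inputs, acting with gains of opposite sign, and a bounded number of outputs. The analysis is linear, refers to the limit of narrow pulses, and requires decay estimates that are uniform in the network size. The contraction factor per period is at least $\max(|R|,K^{-1/2})$, where $R$ is the conditional multiplier of a single neuron. If the ratio of the two gains is transcendental, stable wirings exist exactly when $|R|<1$. If the gains also exceed an explicit threshold, the lower bound is the exact infimum. Above the same threshold, $K^{-1/2}$ cannot be approached for any algebraic ratio. For $R=0$ we also find the optimum on a lattice of rational gains, where $K$ is replaced by $\gcd(K_e,K_i)$.

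## I. Introduction

The stability of synchrony in a population of oscillators depends both on the response of the units and on their connections. For globally coupled neurons the second ingredient is trivial, and the theory is well developed [1,2]. In sparse networks the connections matter. Timme, Wolf and Geisel [3] found that random inhibitory networks with $K$ inputs per neuron obey a speed limit: however strong the coupling, the contraction factor per period does not fall below about $K^{-1/2}$.

Afifurrahman, Ullner and Politi [4] considered excitatory and inhibitory neurons emitting pulses of different widths. For narrow pulses they reduced the problem to a sparse matrix whose nonzero off-diagonal entries take two values of opposite sign. In their random networks the largest Floquet exponent exceeds the conditional exponent $\lambda_c$ of a single driven neuron. The discrepancy is extreme when inhibition is slightly faster than excitation. There $\lambda_c$ diverges to $-\infty$, and yet the network is unstable. It is natural to ask how much of this loss is forced by sparseness.

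Much is known about random wirings. The spectral radius of excitatory–inhibitory and of sparse directed matrices has been computed [5,6], and matching lower bounds have recently been proved for two ensembles of random digraphs [7,8]. For arbitrary wirings, eigenvalues alone are a poor guide. Optimal networks are typically non-diagonalizable [9] and can have long transients [10], and all nontrivial eigenvalues of a de Bruijn digraph vanish. The closest result we know of is due to Parzanchevski [11], who recovered the bound $\sqrt K$ for the adjacency spectrum of regular digraphs of bounded non-normality. It concerns equal positive weights, for which paths cannot cancel. Cancellations have been exploited by tuning individual inhibitory weights [12], but the model of Ref. [4] has no such freedom.

Here we optimize over all sparse wirings of that model, in the narrow-pulse limit, asking that transients stay bounded as the network grows. Two elementary arguments show that neither $\lambda_c$ nor the speed limit can be beaten. Our main result is that there is no further obstruction when the gains are large enough and their ratio is transcendental. For algebraic ratios we prove that the speed limit is then out of reach. This arithmetic effect is unrelated to the one reported in Ref. [13], which involves the divisors of the network size.

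Section II recalls the model and defines the optimal multiplier. Section III contains the results and their proofs. In Sec. IV we return to the parameters of Ref. [4], and Sec. V lists what is left open.

## II. Model

The phase of the $j$th neuron obeys

$$\dot\Phi^j=1+J\,\Gamma(\Phi^j)\,(E^j-I^j).\tag{1}$$

The neuron fires at $\Phi^j=1$ and restarts from $0$ after a refractory time $t_r$. An excitatory spike adds a pulse $\alpha e^{-\alpha t}$ to the field $E$ of its targets, and an inhibitory one adds $g\beta e^{-\beta t}$ to $I$.

A *wiring* is a directed graph on $N$ neurons, without self-connections or repeated connections. Each neuron is either excitatory or inhibitory, and receives exactly $K_e\ge1$ excitatory and $K_i\ge1$ inhibitory inputs. The matrix $G_e$ has entry $(j,k)$ equal to 1 if $k\to j$ and $k$ is excitatory, and 0 otherwise; $G_i$ is defined likewise.

Consider a synchronous orbit of period $T$, and express the perturbations of the two fields and of the phases as time shifts $\tau_e,\tau_i,\tau\in\mathbb R^N$. According to Ref. [4], one period acts as the linear map $\mathbb L$ given by

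$$\begin{aligned}
\tau_e'&=A_e\tau_e+(1-A_e)\,G_e\tau/K_e,\\
\tau_i'&=A_i\tau_i+(1-A_i)\,G_i\tau/K_i,\\
\tau'&=B_e\tau_e+B_i\tau_i+(R+aG_e+bG_i)\,\tau .
\end{aligned}\tag{2}$$

Here $A_e=e^{-\alpha T}$, $A_i=e^{-\beta T}$, $B_e=K_eaA_e/(1-A_e)$ and $B_i=K_ibA_i/(1-A_i)$. In the notation of Ref. [4], the *gains* are $a=-C_eS_e/\dot{\overline\Phi}$ and $b=-C_iS_i/\dot{\overline\Phi}$. The number $R$ is the conditional multiplier, so that $\lambda_c=T^{-1}\ln|R|$. None of these coefficients depends on the wiring, and time-translation invariance makes every row of $\mathbb L$ sum to 1. A nonnegative response curve gives $a<0<b$, which we assume throughout.

For narrow pulses $A_e$ and $A_i$ are exponentially small, and Eq. (2) reduces to $\tau'=L\tau$ with

$$L=R+W,\qquad W=aG_e+bG_i,\qquad R=1-\mu,\qquad \mu=K_ea+K_ib.\tag{3}$$

We work with Eq. (3) until Sec. III F. The constant vector $\mathbf 1$ has multiplier 1. The other $N-1$ multipliers are called nontrivial.

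Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and note that $\Pi L=\Pi L\Pi$. A *family* is a sequence of wirings with $N\to\infty$ in which the number of outputs per neuron is bounded. It is *$\rho$-stable* if there is a constant $C$ such that

$$\|\Pi L^n\|\le C\rho^n\qquad\text{for all }n\text{ and all its members.}\tag{4}$$

Equivalently, the standard deviation of the time shifts, the indicator used in Ref. [4], satisfies $\sigma(n)\le C\rho^n\sigma(0)$. The *optimal multiplier* $\rho_{\rm opt}$ is the infimum of the $\rho>0$ for which a $\rho$-stable family exists. The bound on the outputs excludes a few pacemakers driving all other neurons directly. The uniformity of $C$ excludes transients that grow with $N$.

## III. Linear stability analysis

### A. The optimal multiplier

A path of $n$ connections, $p$ of them excitatory, has gain $a^pb^{n-p}$. For $0\le\theta\le1$ put

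$$\mathcal K(\theta)=\Big(\frac{K_e}{\theta}\Big)^{\theta}\Big(\frac{K_i}{1-\theta}\Big)^{1-\theta},\qquad \gamma(\theta)=|a|^\theta b^{1-\theta},\qquad \bar\gamma=\gamma(K_e/K).\tag{5}$$

The number of such paths ending at a given neuron obeys the standard estimate

$$\frac{\mathcal K(p/n)^n}{n+1}\le\binom np K_e^pK_i^{n-p}\le\mathcal K(p/n)^n.\tag{6}$$

The function $\mathcal K$ exceeds 1 on $(0,1)$ and has its maximum $K$ at $K_e/K$. The product $\mathcal K\gamma$ is log-concave. Its maximum is $K_e|a|+K_ib>|\mu|$, reached at $\theta_1=K_e|a|/(K_e|a|+K_ib)$.

**Theorem 1.** *For the map (3) with $a<0<b$:*

*(i) $\rho_{\rm opt}\ge\max(|R|,K^{-1/2})$.*

*(ii) If $b/a$ is transcendental, then $\rho_{\rm opt}<1$ if and only if $|R|<1$.*

*(iii) If $b/a$ is transcendental and $K\bar\gamma>1+|R|$, then*
$$\rho_{\rm opt}=\max(|R|,K^{-1/2}).$$

*(iv) If $b/a$ is algebraic and $K\bar\gamma>1$, then $\rho_{\rm opt}>K^{-1/2}$.*

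When the single neuron is superstable, no condition on the size of the gains is needed.

**Theorem 2.** *For the map (3) with $a<0<b$ and $R=0$:*

*(i) If $b/a$ is transcendental, then $\rho_{\rm opt}=K_{\rm eff}^{-1/2}$, where $K_{\rm eff}=\max\{\mathcal K(\theta):\mathcal K(\theta)\gamma(\theta)\ge1\}$.*

*(ii) If $a$ and $b$ are integer multiples of $1/d$, where $d=\gcd(K_e,K_i)$, then $\rho_{\rm opt}=d^{-1/2}$.*

Since $K_{\rm eff}<K$ when $K\bar\gamma<1$, the threshold in Theorem 1(iii) is sharp at $R=0$. All upper bounds are obtained with wirings in which every neuron has exactly $K$ outputs. The fraction of excitatory neurons is then $K_e/K$.

### B. Lower bounds

Take a $\rho$-stable family. Its nontrivial multipliers have modulus at most $\rho$, and $\operatorname{tr}L=NR$. Hence $N|R|\le1+(N-1)\rho$, which gives $\rho\ge|R|$.

Now let $s_n=N^{-1}\sum_{j,k}(L^n)_{jk}^2$. This is the mean square shift after $n$ periods, for independent centred initial shifts of unit variance. Since $1-\Pi$ has rank one,

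$$s_n\le C^2\rho^{2n}+\|L\|^{2n}/N.\tag{7}$$

The last term vanishes as $N\to\infty$ at fixed $n$, because the degrees are bounded.

Call a pair $(j,k)$ *new at step $n$* if $(W^n)_{jk}\neq0$ and $(W^l)_{jk}=0$ for $0\le l<n$. Let $N\nu_n$ be the number of such pairs. For each of them $(L^n)_{jk}=(W^n)_{jk}$. The entries of $L^n$ sum to $N$ and are supported on pairs that are new at some step $l\le n$. The Cauchy–Schwarz inequality therefore gives $1\le s_n\sum_{l\le n}\nu_l$. Letting first $N$ and then $n$ diverge, we obtain

$$\limsup_{N\to\infty}\nu_n\le C'x^n\ \text{ for all }n\quad\Longrightarrow\quad\rho^2\ge\min(1,1/x).\tag{8}$$

Since $\nu_n\le K^n$, this proves Theorem 1(i).

*Commensurate gains.* Suppose that $a$ and $b$ are integer multiples of $h>0$. Nonzero entries of $W^n$ have modulus at least $h^n$, so $\nu_n\le s_nh^{-2n}$. Equation (8) with $x=\rho^2/h^2$ gives

$$\rho_{\rm opt}\ge\min(1,\sqrt h).\tag{9}$$

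For $h=1/d$ this is the lower bound in Theorem 2(ii).

*Algebraic ratio.* Let $y=b/a$ be algebraic, and let $\|P\|_1$ denote the sum of the absolute values of the coefficients of a polynomial $P$. Liouville's inequality [14] provides a constant $C_y$ such that every integer polynomial with $P(y)\ne0$ satisfies

$$\ln|P(y)|\ge-C_y(\deg P+\ln\|P\|_1).$$

Fix $0<\varepsilon\le1/2$, and call a path of length $n$ atypical if $|p-nK_e/K|>\varepsilon n$. By Hoeffding's inequality, at most $2NK^ne^{-2\varepsilon^2n}$ pairs are joined by an atypical path. At most $NK^ne^{-\varepsilon n}$ pairs are joined by more than $e^{\varepsilon n}$ paths of length $n$.

For any other new pair, let $p$ be the largest number of excitatory steps on its paths. Then $(W^n)_{jk}=a^pb^{n-p}P(y)\neq0$, where $P$ is an integer polynomial with $\deg P\le2\varepsilon n$ and $\|P\|_1\le e^{\varepsilon n}$. Hence $|(W^n)_{jk}|\ge h^n$, with $h=\bar\gamma\exp[-\varepsilon(3C_y+|\ln|y||)]$. Altogether,

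$$\nu_n\le3\,(Ke^{-2\varepsilon^2})^n+s_nh^{-2n}.$$

Equation (8) yields $\rho^2\ge\min(1,\,e^{2\varepsilon^2}/K,\,h)$. If $K\bar\gamma>1$ and $\varepsilon$ is small, all three numbers exceed $1/K$. This proves Theorem 1(iv).

*Weak gains.* Let $R=0$ and $x>K_{\rm eff}$. By compactness there is $\omega<1$ such that $\mathcal K\gamma\le\omega$ wherever $\mathcal K\ge x$. Consider one row of $L^n=W^n$. By Eq. (6), the paths with $\mathcal K(p/n)<x$ contribute to at most $(n+1)x^n$ entries. The other entries have total modulus at most $(n+1)\omega^n$. Since the row sums to 1, we get $s_n\ge[4(n+1)x^n]^{-1}$ for large $n$. Thus $\rho^2\ge1/x$, which gives the lower bound in Theorem 2(i).

### C. Cancellation of paths

To approach the speed limit, a neuron must be influenced by almost $K^n$ others after $n$ periods. Only a few paths are then available for each of them, and their gains must cancel very accurately. For a transcendental ratio this can be arranged.

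**Lemma 1.** *Let $b/a$ be transcendental, $0<\varepsilon<\min(\theta,1-\theta)$ and $\eta>0$. For all sufficiently large $n$ the following holds. For every real $v$ there are integers $x_p\ge0$, vanishing unless $|p-\theta n|\le\varepsilon n$, such that*

$$\Big|\sum_px_pa^pb^{n-p}-v\Big|\le\eta^n,\qquad\sum_px_p\le e^{\varepsilon n}\big(1+|v|\,\gamma(\theta)^{-n}\big).$$

*Proof.* Write $y=b/a<0$, $y_+=\max(1,|y|)$ and $\gamma=\gamma(\theta)$. Fix $\varepsilon'>0$ with $\varepsilon'(2+\ln y_+)<\varepsilon$.

There are $2^{t^2}$ polynomials of degree less than $t$ with coefficients in $\{0,\dots,2^t-1\}$. Their values at $y$ have modulus at most $t(2y_+)^t$. For large $t$, the difference of two of them is therefore an integer polynomial $\psi$ with

$$\deg\psi<t,\qquad\|\psi\|_1\le e^{2t},\qquad0<\psi(y)\le e^{-t^2/2}.$$

Transcendence is used only to ensure $\psi(y)\neq0$. Fix such a $t$, so large that also $\gamma e^{-\varepsilon't/7}<\eta$.

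Given $x\in[0,1]$, expand it greedily in powers of $\psi(y)$. This gives integers $0\le d_j\le1/\psi(y)$ such that $P_x=\sum_{j=1}^\ell d_j\psi^j$ satisfies $|P_x(y)-x|\le\psi(y)^\ell$. With $\ell=\lfloor\varepsilon'n/(3t)\rfloor$ and $n$ large,

$$\deg P_x\le\varepsilon'n,\qquad\|P_x\|_1\le e^{\varepsilon'n},\qquad|P_x(y)-x|\le e^{-\varepsilon'tn/7}.$$

To make the coefficients nonnegative, let $B(Y)=\lceil e^{\varepsilon'n}\rceil\sum_{0\le k\le\varepsilon'n}Y^k$. Put $p_0=\lfloor\theta n\rfloor$ and $w_0=a^{p_0}b^{n-p_0}$, so that $|w_0|$ is within a constant factor of $\gamma^n$. Since $y<0$, there are integers $k_0,k_1\ge0$ of size $O(1+|v/w_0|+|B(y)|)$ such that

$$x=v/w_0-B(y)-k_0-k_1y\in[0,1].$$

The polynomial $P=B+k_0+k_1Y+P_x$ has nonnegative integer coefficients. Let $x_{p_0-k}$ be its $k$th coefficient. Then $\sum_px_pa^pb^{n-p}=w_0P(y)$, which differs from $v$ by at most $|w_0|e^{-\varepsilon'tn/7}$. Moreover $\sum_px_p=O\big(n(ey_+)^{\varepsilon'n}+|v|\gamma^{-n}\big)$. Both claims follow for large $n$, uniformly in $v$. ∎

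We shall also use the fact that duplicating neurons does not harm stability.

**Lemma 2.** *Let $W=YX$ and $W'=XY$ be sequences of matrices with row sums $\mu$, where $X\mathbf 1=\mathbf 1$ and the norms of $X$ and $Y$ are bounded. If $R+W$ satisfies Eq. (4) with $\rho>|R|$, so does $R+W'$.*

*Proof.* By induction,

$$(R+W')^n=R^n+\sum_{k=0}^{n-1}R^{n-1-k}X(R+W)^kY.$$

Multiply on the left by the projection $\Pi'$ of the new space, use $\Pi'X=\Pi'X\Pi$, and sum the geometric series. ∎

### D. Optimal wirings

**Proposition.** *Let $b/a$ be transcendental. Suppose that $\theta\in(0,1)$ and $c\in\mathbb R$ satisfy*

$$\mathcal K(\theta)\gamma(\theta)>|R-c|+|1-c|.\tag{10}$$

*Then there is a $\rho$-stable family with $K$ outputs per neuron for every*

$$\rho>\max\big(|R|,\ |c|+|1-c|\,\mathcal K(\theta)^{-1/2}\big).\tag{11}$$

The network will consist of many identical cells, each a finite tree of neurons. Through its tree, a cell averages the time shifts of many other cells. If all averages arrived with the same delay $m$, the collective dynamics would retain $m$ neutral modes. A suitable mixture of delays removes all of them but one.

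*Proof. Step 1: the target response.* Write $\gamma=\gamma(\theta)$. Choose $1<\kappa<\mathcal K(\theta)$ such that Eqs. (10) and (11) still hold with $\kappa$ in place of $\mathcal K(\theta)$. Put $S=\kappa\gamma$, and note that $S>|\mu|$.

We replace the multiplier $z$ by the variable $u=1/(z-R)$. The region $|z|\ge\rho$, including infinity, becomes a closed disc $\Omega$. Let $\Omega_0$ be the disc $|u|\le1/S$. The function

$$V_0(u)=\frac{z-R}{z-c}=\frac1{1+(R-c)u}$$

is holomorphic and has no zeros near $\Omega\cup\Omega_0$. Furthermore $1-(1-\mu u)V_0=(1-c)/(z-c)$. This has modulus less than $\sqrt\kappa$ on $\Omega$ by Eq. (11), and less than 1 on $\Omega_0$ by Eq. (10).

The set $\Omega\cup\Omega_0$ is symmetric about the real axis and has connected complement. By Runge's theorem, $V_0$ can be approximated on it by real polynomials with value 1 at the origin. We fix such a polynomial $V$, without zeros in $\Omega$, and $\omega<1$, so that $\xi=1-(1-\mu u)V$ satisfies

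$$\xi(0)=0,\qquad|\xi|\le\omega\sqrt\kappa\ \text{ on }\Omega,\qquad|\xi|\le1\ \text{ on }\Omega_0.\tag{12}$$

The mixture of delays comes from the Weierstrass primary factor. For $m\ge2$,

$$(1-x)\exp\Big(\sum_{l=1}^{m-1}\frac{x^l}l\Big)=1-\sum_{l\ge m}c_lx^l,\qquad c_l\ge0,\qquad\sum_{l\ge m}c_l=1.$$

Indeed, the left side vanishes at $x=1$, and its derivative is $-x^{m-1}$ times the exponential. Define the entire function

$$Q_*=V\exp\Big(\sum_{l=1}^{m-1}\frac{\xi^l}l\Big),\qquad\text{so that}\qquad(1-\mu u)Q_*=1-\sum_{l\ge m}c_l\xi^l.\tag{13}$$

It has no zeros in $\Omega$, and $|Q_*|\le2/(1-|\mu|/S)$ on $\Omega_0$. Writing $[f]_n$ for the coefficient of $u^n$ in $f$, we have $[Q_*]_n=\mu^n$ for $n<m$.

Take $r$ such that $\Omega\cup\Omega_0$ lies in the disc $|u|\le r$, and put $\eta=1/(2\kappa r)$. Since $r\ge1/S$, we have $\eta\le\gamma$. Choose $0<\varepsilon<\min(\theta,1-\theta)$ such that $\mathcal K\ge\kappa e^{2\varepsilon}$ on $[\theta-\varepsilon,\theta+\varepsilon]$. Let $D_l=2\lceil\kappa^l\rceil$, so that $\sum_{l\le n}D_l\le C_0\kappa^n$. None of these constants depends on $m$, which will be taken large.

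*Step 2: the tree.* Consider words in an alphabet of $K_e$ excitatory and $K_i$ inhibitory letters. The children of a word are obtained by appending one letter. A word of length $n$ with $p$ excitatory letters has *type* $(n,p)$ and gain $a^pb^{n-p}$. We build a tree in which each word is either a leaf or internal, an internal word having all its $K$ children in the tree. Let $q_n$ be the total gain of the internal words of length $n$.

All words shorter than $m$ are internal. For $n=m,m+1,\dots$ we select the leaves of length $n$, and at the same time define a real number $\delta_n$ with $|\delta_n|\le\eta^n$. The series $\delta(u)=\sum_{n\ge m}\delta_nu^n$ and its partial sums then have modulus at most 1 for $|u|\le r$. Put $F_l=c_l\xi^le^{\delta}$. Since $\xi(0)=0$, the coefficient $[F_l]_n$ involves only the $\delta_k$ with $k<n$.

The words available at stage $n$ have total gain $\mu q_{n-1}$. From them we take disjoint sets of leaves, called *packets*, each containing $x_p$ words of type $(n,p)$ as prescribed by Lemma 1.

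(a) For each $l$ with $m\le l\le n$, take $D_l$ packets of identical composition, labelled $(l,1),\dots,(l,D_l)$. The gain $f_{l,n}$ of each is to satisfy

$$\big|f_{l,n}-[F_l]_n/D_l\big|\le\eta^n.\tag{14}$$

(b) Take one unlabelled packet, such that the total gain $q_n$ of the words left over satisfies

$$q_n=\Big[Q_*\exp\sum_{k<n}\delta_ku^k\Big]_n+\delta_n,\qquad|\delta_n|\le\eta^n.$$

This defines $\delta_n$. Because $Q_*(0)=1$, it follows that $q_n=[Q_*e^\delta]_n$ for every $n$. The rounding errors are thus absorbed into a factor that has no zeros.

We must check that there are enough words. Cauchy's estimate on $\Omega_0$ gives $|[F_l]_n|\le e\,c_lS^n$. It also shows that $q_{n-1}$ and the bracket in (b) are $O(S^n)$. The errors in Eq. (14) add up to at most $C_0(\kappa\eta)^n\le C_0S^n$. So there are $O(\kappa^n)$ packets, and the moduli of their target gains add up to $O(S^n)$. By Lemma 1 they require at most $C_1(\kappa e^\varepsilon)^n$ words, with $C_1$ independent of $m$ and $n$.

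By Eq. (6), this is at most a fraction $\phi_n=C_1(n+1)e^{-\varepsilon n}$ of all words of any type that is used. Take $m$ so large that Lemma 1 applies for $n\ge m$ and $\sum_{n\ge m}\phi_n\le1/2$. For a uniformly random word of type $(n,p)$, the prefix of length $k$ is uniform given its own type. It is therefore a leaf with probability at most $\phi_k$. Hence a fraction at least $1-\sum_{m\le k<n}\phi_k\ge\frac12+\phi_n$ of each type is available. Stage $n$ can be carried out, and internal words remain after it.

We stop after a stage $M$, and make all available words of length $M+1$ unlabelled leaves. Put $Q=\sum_{n\le M}q_nu^n$ and $f_l=\sum_{n=l}^Mf_{l,n}u^n$, with $f_l=0$ for $l>M$. In the submultiplicative norm $\|f\|_r=\sum_n|[f]_n|r^n$, both $\|Q_*e^\delta\|_r$ and $\sum_l\|F_l\|_r\le e\sum_lc_l\|\xi\|_r^l$ are finite, because the primary factor is entire. Using Eq. (14), we find as $M\to\infty$

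$$\|Q-Q_*e^\delta\|_r=o(1),\qquad\sum_{l\ge m}\|D_lf_l-F_l\|_r\le C_02^{1-m}+o(1).\tag{15}$$

In particular, $Q$ has no zeros in $\Omega$ when $M$ is large.

*Step 3: the network.* Take $N_0$ cells. Friedman's theorem [15] states that, for fixed even $D\ge4$, the sum of $D/2$ independent uniformly random permutation matrices and their inverses has norm at most $2\sqrt{D-1}+o(1)$ on $\mathbf 1^\perp$, with probability tending to one. For large $N_0$ and each $m\le l\le M$ we can therefore choose permutations $U_{l,1},\dots,U_{l,D_l}$ of the cells whose average $\bar U_l$ has norm at most $2\kappa^{-l/2}$ on $\mathbf 1^\perp$. A leaf $w$ with label $(l,s)$ is assigned $U_w=U_{l,s}$. An unlabelled leaf is assigned the identity.

Each cell contains one neuron for every nonempty internal word, excitatory or inhibitory according to the last letter. It also contains $K$ *root neurons*, one for each letter and of the same kind as that letter. The connections are as follows.

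- Every root neuron receives input from the $K$ one-letter words of its own cell.
- The neuron $w$ of cell $x$ receives one input for each letter $k$. If $wk$ is internal, the input comes from the neuron $wk$ of the same cell. If $wk$ is a leaf, it comes from root neuron $k$ of cell $U_{wk}(x)$.

This is a wiring, and the number of outputs per neuron is bounded independently of $N_0$.

*Step 4: stability.* Write $W=W_1+XY$. Here $W_1$ contains the connections into non-root neurons, $Y$ computes the input common to the root neurons of each cell, and $X$ delivers it to them. Since $W_1^{M+1}=0$, the matrix $Z=(1-uW_1)^{-1}$ is a polynomial in $u$, bounded on $\Omega$ uniformly in $N_0$. Whenever the $N_0\times N_0$ matrix $H=1-uYZX$ is invertible,

$$(z-L)^{-1}=u\,(Z+uZXH^{-1}YZ).\tag{16}$$

The matrix $uYZX$ is the sum over all leaves $w$ of $\mathrm{gain}(w)\,u^{|w|}U_w$. Every nonempty word of the tree is the child of an internal word, so the scalar coefficients in this sum add up to $1-(1-\mu u)Q$. Therefore

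$$H=(1-\mu u)Q+\sum_{l=m}^MD_lf_l\,(1-\bar U_l).\tag{17}$$

All these matrices commute with averaging over the cells. We can thus treat separately the perturbations that average to zero over the cells and those that are equal in all cells. The two subspaces are orthogonal.

On the first subspace, Eqs. (13), (15) and (17) give, for $u\in\Omega$,

$$H=e^\delta\Big(1-\sum_{l=m}^Mc_l\xi^l\bar U_l\Big)+\Delta,\qquad\|\Delta\|\le C_02^{2-m}+o(1).$$

By Eq. (12), the sum has norm at most $2\omega^m$. Fix $m$, and then $M$, so large that $2\omega^m\le1/2$ and $\|\Delta\|\le1/10$. Since $|e^\delta|\ge1/e$, we obtain $\|H^{-1}\|\le12$. By Eq. (16), the resolvent exists and is bounded on $|z|\ge\rho$, uniformly in $N_0$. Integrating $z^n(z-L)^{-1}$ over $|z|=\rho$ yields $\|L^n\|\le C\rho^n$ on this subspace.

On the second subspace, $L$ acts as a matrix $L_0$ of fixed size $n_0$, independent of $N_0$, and $H=(1-\mu u)Q$. As $W_1$ is nilpotent, $\det(1-uW)=H$ there, so that

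$$\det(z-L_0)=(z-1)(z-R)^{n_0-1}Q(u).\tag{18}$$

Since $Q$ has no zeros in $\Omega$, the nontrivial multipliers of $L_0$ lie in $|z|<\rho$. Equation (4) thus holds on both subspaces.

*Step 5: equal numbers of outputs.* We use the state-splitting argument of symbolic dynamics [16,17]. Identify all cells with one another. The resulting graph has no loops and is strongly connected, because every neuron reaches all root neurons and is reached from one of them. Its in-degrees equal $K$. By the Perron–Frobenius theorem there are positive integers $\pi_k$ with $\sum_{j:k\to j}\pi_j=K\pi_k$.

If $\pi$ is not constant, some neuron $k$ with maximal $\pi_k$ has a target $j$ with $\pi_j<\pi_k$. It then has more than $K$ targets. Choose $K$ of them, including $j$. By the pigeonhole principle, a nonempty subset of these has total weight $K\pi'$ with $\pi'$ an integer, and necessarily $0<\pi'<\pi_k$. Replace $k$ by two neurons of the same kind, both with all the inputs of $k$. Give the first this subset of targets and weight $\pi'$. Give the second the other targets and weight $\pi_k-\pi'$.

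The operation preserves the in-degrees, strong connectivity, the equations for $\pi$ and the sum $\sum_k\pi_k$. It adds one neuron, so it can be repeated only finitely often. At the end $\pi$ is constant, and every neuron has $K$ outputs.

Perform the same splittings in every cell, with each connection keeping its permutation. Each splitting is an instance of Lemma 2, where $X$ copies the shift of a neuron to its duplicates and $Y$ computes their common input. Hence $\rho$-stability is preserved. ∎

Three choices of parameters now give the upper bounds for transcendental ratios.

- Theorem 1(iii) follows from $c=0$ and $\theta=K_e/K$.
- For Theorem 1(ii), let $|R|<1$ and take $c=\max(R,0)$ and $\theta=\theta_1$. The right side of Eq. (10) equals $|\mu|$, so that condition holds. The right side of Eq. (11) is less than 1. The converse is part (i).
- For Theorem 2(i), take $c=0$. By log-concavity, the $\theta\in(0,1)$ with $\mathcal K\gamma>1$ are dense in the set where $\mathcal K\gamma\ge1$.

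The construction also shows that sparseness need not appreciably lift the degeneracy of the mean-field spectrum.

**Corollary 1.** *If $b/a$ is transcendental, there are arbitrarily large wirings with $K$ outputs per neuron whose nontrivial multipliers all lie within any prescribed distance of $R$.*

*Proof.* Take $c=R$, $\theta=\theta_1$, $V=1$, any admissible $\rho$, a large $r$, and a single cell. Then $Q_*e^\delta$ has no zeros in $|u|\le r$, and neither has $Q$ for all large $M$. By Eq. (18), the nontrivial multipliers satisfy $|z-R|<1/r$. Splitting only adds multipliers equal to $R$. ∎

For $|R|<K^{-1/2}$, Theorem 1(i) shows that these small multipliers come with transients that are unbounded in $N$. This is why $\rho_{\rm opt}$ was defined through Eq. (4).

### E. Modular wirings

A much simpler construction works for all gains. Its mechanism, excitatory and inhibitory neurons sharing their inputs and targets, is familiar from balanced amplification [18].

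Let $d=\gcd(K_e,K_i)$, and take a loopless $d$-regular digraph with adjacency matrix $\mathcal B$. Replace each vertex by a module of $K_e/d$ excitatory and $K_i/d$ inhibitory neurons. Connect every neuron of a module to every neuron of the modules downstream. Each neuron then has $K$ outputs, and Lemma 2 reduces the problem to the matrix $R+\mu\mathcal B/d$.

For $d=1$ we use a directed ring, for which $\|\mathcal B\|=1$. For $d\ge2$ we take arbitrarily large simple $(d+1)$-regular graphs whose eigenvalues $\lambda$, apart from the top one, satisfy $|\lambda|\le2\sqrt d+o(1)$ [15,19]. Let $\mathcal B$ be the nonbacktracking matrix of such a graph.

By Proposition 3.1 of Ref. [20], the restriction of $\mathcal B$ to $\mathbf 1^\perp$ is unitarily equivalent to a direct sum of triangular blocks of size at most two, with off-diagonal entries bounded by $2d$. The diagonal entries are $\pm1$ and the roots of $x^2-\lambda x+d$, all of modulus at most $\sqrt d+o(1)$. Taking powers block by block, and applying Lemma 2, we obtain

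$$\rho_{\rm opt}\le|R|+|1-R|/\sqrt d.\tag{19}$$

Together with Eq. (9), this proves Theorem 2(ii).

### F. Finite pulse-width

Finally we restore the field variables. Define $\rho_{\rm opt}$ for the map (2) by Eq. (4), with $\Pi$ removing the constant vector of $\mathbb R^{3N}$.

**Corollary 2.** *Let $a_0,b_0$ and $R_0=1-K_ea_0-K_ib_0$ satisfy the assumptions of Theorem 1(iii). As $(a,b,A_e,A_i)\to(a_0,b_0,0,0)$, the optimal multiplier of the map (2) tends to $\max(|R_0|,K^{-1/2})$.*

*Proof.* At the limit point, $\mathbb L^n=XL^{n-1}Y$, where $Y$ extracts $\tau$ and $X\tau=(G_e\tau/K_e,G_i\tau/K_i,L\tau)$. A $\rho$-stable family for $L$ is therefore $\rho$-stable for $\mathbb L$. Given $\rho_1>\rho$, choose $n_1$ with $\|\Pi\mathbb L^{n_1}\|\le\rho_1^{n_1}/2$ throughout the family. Since the degrees are bounded, $\|\Pi\mathbb L^{n_1}\|\le\rho_1^{n_1}$ holds in a neighbourhood of the limit point that does not depend on $N$. Submultiplicativity gives $\rho_1$-stability there, and hence the upper bound.

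Conversely, each row of $\mathbb L^n$ sums to 1 and has at most $6K^n$ nonzero entries. As in Sec. III B, any $\rho$-stable family has $\rho\ge K^{-1/2}$.

Now let $A=\max(A_e,A_i)$. For a constant $C_2$ independent of the wiring, the squared entries of $\mathbb L$ sum to at most $C_2^2N$, and its first $2N$ columns form a matrix of norm at most $C_2A$. So the $N$ largest singular values have product at most $C_2^N$, and the others are at most $C_2A$. Weyl's inequality bounds the product of the $k$ largest multipliers, in modulus, by that of the $k$ largest singular values. For $k=\lceil(1+\varepsilon)N\rceil$, the $k$th largest multiplier thus has modulus at most $C_2A^{\varepsilon/(1+\varepsilon)}$. Taking the trace and letting $N\to\infty$, we get

$$|R+A_e+A_i|\le(1+\varepsilon)\rho+2C_2A^{\varepsilon/(1+\varepsilon)}.$$

Pass to the limit point, and then let $\varepsilon\to0$. ∎

## IV. Application

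For comparison, consider a family that is locally tree-like, as large random networks with fixed $K$ are. For all but $o(N)$ neurons, the incoming paths of length at most $n$ start at distinct neurons, so nothing cancels. With $r_0^2=K_ea^2+K_ib^2$,

$$s_n\to\sum_{l=0}^n\binom nl^2R^{2(n-l)}r_0^{2l}\ge\frac{(|R|+r_0)^{2n}}{n+1}.$$

Such a family cannot do better than $|R|+r_0$. The number $r_0$ is the usual random-matrix radius [5,6].

Reference [4] uses $K_e=800$, $K_i=200$, $g=5$, $J=t_r=0.03$ and $\alpha=100$, with $\Gamma(\Phi)=\Phi+0.1$ in the sensitive range. The multiplier $R$ vanishes at $\beta\approx107$. The following estimates at that point serve only as an illustration. The integral $J\int_{t_r}^t(E-I)\,dt'$ stays between $-0.05$ and $0$. Neglecting it in the linearization of Eq. (1) gives

$$a\approx-J\alpha e^{-\alpha t_r}(0.1+1/\alpha)\approx-0.016,\qquad b\approx gJ\beta e^{-\beta t_r}(0.1+1/\beta)\approx0.07.$$

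Thus $K\bar\gamma\approx22$, far above the threshold of Theorem 1(iii). The three kinds of wiring compare as follows.

| Wiring | Multiplier per period at $R=0$ |
|---|---|
| Locally tree-like | at least $r_0\approx1.1$ |
| Modules of four excitatory neurons and one inhibitory neuron | arbitrarily close to $200^{-1/2}\approx0.071$ |
| Optimal, if $b/a$ is transcendental | infimum $1000^{-1/2}\approx0.032$ |

The first line agrees with the weak instability observed in Ref. [4]. The other two show that it can be turned into strong stability without changing the neurons, the pulses or the numbers of inputs.

The role of arithmetic is visible nearby. The gains $a=-3/200$ and $b=13/200$ give $R=0$, and Theorem 2(ii) yields exactly $\rho_{\rm opt}=200^{-1/2}$. At almost every neighbouring point of the line $R=0$, the value is $1000^{-1/2}$. More generally, consider the region where $|R|\le K^{-1/2}$ and $K\bar\gamma>1+|R|$. By Theorem 1 and Corollary 2, $\rho_{\rm opt}(a,b)$ is continuous there at transcendental ratios and discontinuous at all algebraic ones.

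Equal pulse-widths are special in this respect, since $\alpha=\beta$ implies $b/a=-g$. For integer $g$, Eq. (9) then gives $\rho_{\rm opt}\ge\min(1,\sqrt{|a|})$, whatever the value of $R$.

## V. Conclusions and open problems

We have determined how far rewiring can improve the linear stability of synchrony in the narrow-pulse model of Ref. [4]. For a transcendental gain ratio, the sign of $\lambda_c$ decides whether uniformly stable sparse wirings exist. If also $K\bar\gamma>1+|R|$, the infimum of the size-independent exponents is $\max[\lambda_c,-\ln K/(2T)]$. The gap between random networks and this value is closed by making excitatory and inhibitory paths converge and cancel.

The near-optimal cells are very large and are tuned to the gains, and we have not estimated the constant $C$ in Eq. (4). They establish the limit and are not proposed as biological circuits; the modules of Sec. III E are the practical alternative. The trade-off between $C$ and $\rho$, and the size of the nonlinear basin of attraction, remain to be studied.

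Three values of $\rho_{\rm opt}$ are still unknown in general: that for weak gains with $R\ne0$, that for an arbitrary algebraic ratio, and that for a fixed nonzero pulse-width. In the last case, unequal widths make the effective gain ratio depend on the multiplier $z$, so the cancellations would have to hold over a whole range of ratios at once.

## References

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] S. Olmi, A. Torcini and A. Politi, Front. Comput. Neurosci. **8**, 8 (2014).

[3] M. Timme, F. Wolf and T. Geisel, Phys. Rev. Lett. **92**, 074101 (2004).

[4] Afifurrahman, E. Ullner and A. Politi, *Stability of synchronous states in sparse neuronal networks*, arXiv:2002.00448.

[5] K. Rajan and L. F. Abbott, Phys. Rev. Lett. **97**, 188104 (2006).

[6] I. Neri and F. L. Metz, *Linear stability analysis for large dynamical systems on directed random graphs*, arXiv:1908.07092.

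[7] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

[8] C. Bordenave and Y. Zhu, *A second eigenvalue lower bound for the directed configuration model*, arXiv:2611.07104.

[9] T. Nishikawa and A. E. Motter, Phys. Rev. E **73**, 065106 (2006).

[10] J. Fish and E. M. Bollt, *Non-normality, optimality and synchronization*, arXiv:2202.00156.

[11] O. Parzanchevski, *Ramanujan graphs and digraphs*, arXiv:1804.08028.

[12] G. Hennequin, T. P. Vogels and W. Gerstner, Neuron **82**, 1394 (2014).

[13] K. P. O'Keeffe, *Arithmetic of the sync basin for pulse-coupled oscillators*, arXiv:2609.01668.

[14] M. Waldschmidt, *Diophantine Approximation on Linear Algebraic Groups* (Springer, 2000), Chap. 3.

[15] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[16] B. Marcus, Monatsh. Math. **88**, 239 (1979).

[17] R. Adler, D. Coppersmith and M. Hassner, IEEE Trans. Inf. Theory **29**, 5 (1983).

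[18] B. K. Murphy and K. D. Miller, Neuron **61**, 635 (2009).

[19] C. Bordenave, Ann. Sci. Éc. Norm. Supér. **53**, 1393 (2020).

[20] E. Lubetzky and Y. Peres, Geom. Funct. Anal. **26**, 1190 (2016), arXiv:1507.04725.
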